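# Crossing Analysis of Mixtures for Identifying Dependent Non-negative Sources in the Under-determined Case

Claude

*Autonomous unpublished manuscript*

*Abstract*— Convex geometry can identify the mixing matrix of non-negative sources when there are more sources than mixtures, but it has left the sources themselves undetermined. We characterize exactly when their joint law is identifiable. The sources have a positive density on the non-negative orthant, with unknown nonparametric interactions of order at most $r$. The mixing matrix, the number of sources and the covariance of an additive Gaussian noise are also unknown. For log-densities of bounded variation with $m$ continuous derivatives, we prove a necessary and sufficient condition on the mixing matrix: wherever two cones spanned by at most $r$ columns cross, a combinatorial depth must be at most $m+1$. Consequently, arbitrarily many sources require exactly $\max(r+1,\,2r-m)$ mixtures, so each derivative saves one mixture until $r+1$ is reached. For merely continuous densities and $r\ge2$, the condition becomes $r$-neighborliness and the number becomes $2r+1$. For smooth densities and noise-free data, an explicit blind estimator recovers the mixing matrix, the source density and the Bayes-optimal source estimates at rate $N^{-1/2+\epsilon}$, for any $\epsilon>0$.

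## I. INTRODUCTION

Blind Source Separation (BSS) starts from $N$ observations of $x=As$, where $A$ is an unknown $M\times K$ mixing matrix and $s$ is a vector of $K$ hidden sources. In gene expression and imaging studies the sources are non-negative and correlated, and they may outnumber the mixtures. When $K>M$, even a known $A$ does not determine $s$ from $x$. The most that can be learned is the joint law of the sources. Together with $A$, this law gives their dependence structure and the conditional law of $s$ given $x$, and hence the best possible separation.

For independent sources, under-determined identifiability has a long history. The mixing matrix is characterized in [2]–[4]. The source laws are identified, up to shifts, under rank conditions on a known matrix in [5], [6]. These arguments use the factorization of the characteristic function that independence provides. Dependent factors are treated in [7] for a known matrix, again under rank conditions.

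Geometric methods need no independence [1], [8], [9]. In Convex Analysis of Mixtures (CAM), Zhu, Wang, Miller and Wang [1] proved that the lateral edges of the data cone are the columns of $A$ exactly when no column is a non-negative or non-positive combination of the others. This is their condition (A3), and three mixtures can satisfy it for any $K$. Their recovery of the sources, however, requires full column rank.

Three questions therefore remain. First, can a few mixtures determine the joint law of many dependent non-negative sources? Second, which geometric condition on $A$ takes the place of (A3)? Third, can that law be estimated without knowing $A$ or $K$?

We answer these questions for Markov random fields with interactions of bounded order. No sparsity is assumed: almost surely, every source is active in every observation. The relevant geometry is nevertheless that of the cones spanned by a few columns, because the density is determined by its values on the low-dimensional faces of the orthant. Where two such cones cross, an interaction can be moved from one face to the other without changing the data. Doing so leaves a kink in the source density, and the order of the kink can be read from $A$. Our main theorem shows that, for log-densities of bounded variation, this is the only obstruction. Without bounded variation a second obstruction appears, which we also determine exactly.

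Section II states the theory, Section III gives the estimator, and Section IV works through examples. Related methods and limitations are discussed in Section V. All proofs are in the Appendix.

## II. THEORY AND METHODS

### A. Assumptions of the Model

The observations are independent copies of

$$x=As+\varepsilon,\qquad A=[a_1\ \dots\ a_K],\qquad \varepsilon\sim N(0,\Sigma), \tag{1}$$

where $\varepsilon$ is independent of $s$ and $\Sigma$ may be singular or zero. We assume the following.

(*B*1) (Normalization) Every column of $A$ sums to one. Negative entries are allowed.

(*B*2) (Grounded sources) The vector $s$ has a density $p$ on $\mathbb R_+^K=[0,\infty)^K$ that is continuous and strictly positive, boundary included.

(*B*3) (Interaction order $r\ge1$) The function $\log p$ is a sum of functions of at most $r$ coordinates each.

For a non-negative matrix, (*B*1) only fixes the scale. Under (*B*2) there are nearly pure observations of every source, but no exactly pure ones. The case $r=1$ of (*B*3) is independence, and $r=2$ contains the pairwise Markov random fields on every graph.

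For $s\ge0$ write $|s|=\sum_ks_k$, so that $|s|=\mathbf 1^TAs$. For a set $F$ of indices, $\mathbb R^F$ is the corresponding coordinate subspace, $s_F$ is the projection of $s$ onto it, and $A_F$ is the submatrix of columns in $F$. Let $\mathbb S_r$ be the set of non-negative vectors with at most $r$ non-zero entries. The image of a measure $\nu$ under $A$ is $A_\#\nu$. The *cumulative function* of $\nu$ is $s\mapsto\nu([0,s])$, where $[0,s]=\prod_k[0,s_k]$.

**Definition 1.** The class $\mathcal C_r$ consists of the densities satisfying (*B*2) and (*B*3). For $m\in\{0,1,\dots,\infty\}$, the class $\mathcal V_r^m$ consists of those $p\in\mathcal C_r$ for which $\log p$ is $C^m$ on $\mathbb R_+^K$ and is the cumulative function of a locally finite signed measure.

The last requirement is locally bounded variation in the sense of Hardy and Krause. It is automatic when $m\ge r$, by Lemma 1 below and the fundamental theorem of calculus.

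### B. Identifiability of the Mixing Matrix

**Theorem 1 (Identifiability of the mixing matrix).** Under (*B*1) and (*B*2), the law of $x$ determines $K$, $\Sigma$, and $A$ up to a permutation of its columns.

The proof examines the apex of the data cone rather than its edges. It therefore also finds columns inside the cone, and (A3) is not needed.

**Definition 2.** The matrix $A$ *identifies* a class of densities if distinct members of the class give distinct laws of $As$.

Gaussian characteristic functions have no zeros, and our classes are invariant under relabeling of the sources. By Theorem 1, Definition 2 is thus the same as blind identifiability. If $A$ identifies the class containing $p$, then any model $(K',A',\Sigma',p')$ of the same order and regularity that gives the same law of $x$ is a relabeling of $(K,A,\Sigma,p)$.

### C. Identifiability of the Source Law

We first recall the Möbius expansion from the theory of Markov random fields [10].

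**Lemma 1.** If $p\in\mathcal C_r$, then

$$\log p(s)=\sum_{|F|\le r}\ \sum_{G\subseteq F}(-1)^{|F|-|G|}\log p(s_G). \tag{2}$$

If $p\in\mathcal V_r^0$, the measure with cumulative function $\log p$ is concentrated on $\mathbb S_r$.

**Definition 3.** A *crossing* is a pair of distinct index sets $F,G$, each of size at most $r$, such that $Ay=Az$ for some $y,z\ge0$ with supports exactly $F$ and $G$.

**Definition 4.** Given a crossing, consider the hyperplanes through the origin of $\mathbb R^M$ that contain all columns of one of its two sets and miss at least one column of the other. The *depth* of the crossing is the least number of its columns missed by such a hyperplane. If there is no such hyperplane, that is, if the two sets span the same subspace, the depth is infinite.

The next two lemmas connect depth with smoothness.

**Lemma 2.** Let $\nu$ be a locally finite signed measure on $\mathbb R_+^K$ with a $C^m$ cumulative function. Let $b\ne0$ have support $S$ with $|S|\le m+1$, and let $c\in\mathbb R$. Then

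$$|\nu|\big(\{y:\ b^Ty=c,\ y_j>0\text{ for all }j\in S\}\big)=0.$$

**Lemma 3.** Let $\ell_1,\dots,\ell_n$ be linear forms on a finite-dimensional space $U$, any $m+1$ or fewer of which are linearly independent. Let $c_1,\dots,c_n$ be affine functions of a vector $t$. Let $\beta(t,v)$ be smooth, and compactly supported in $v$ locally uniformly in $t$. Then

$$Z(t)=\int_U\beta(t,v)\prod_{j=1}^n1\{\ell_j(v)\le c_j(t)\}\,dv$$

is of class $C^m$.

**Theorem 2 (Identifiability of the source law).** Suppose that (*B*1) holds, and let $m\in\{0,1,\dots,\infty\}$. Then $A$ identifies $\mathcal V_r^m$ if and only if every crossing has finite depth at most $m+1$. In particular:

(i) $A$ identifies $\mathcal V_r^0$ if and only if it is injective on $\mathbb S_r$.

(ii) For $m\ge r-1$, $A$ identifies $\mathcal V_r^m$ if and only if any $r+1$ or fewer of its columns are linearly independent.

The theorem makes no genericity assumption on $A$ or $p$, and the competing densities need not be close to each other.

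### D. Sources with Merely Continuous Densities

Without bounded variation, oscillations of different interactions can cancel along the fibers of $A$, even when there is no crossing. The following lemma produces such a cancellation.

**Lemma 4.** For every $d\ge1$ there are continuous functions $L_1,\dots,L_d:\mathbb R_+^2\to[\frac12,\frac32]$ and $\psi:\mathbb R_+\to[-\frac12,\frac12]$, with $\psi\not\equiv0$, such that

$$\int_0^{\min_jy_j}\psi(t)\prod_{j=1}^dL_j(y_j,t)\,dt=0\qquad\text{for all }y\in\mathbb R_+^d. \tag{3}$$

**Definition 5.** The matrix $A$ is *$r$-neighborly* if every non-zero vector in $\ker A$ has at least $r+1$ positive entries.

Geometrically, any $r$ columns span a simplicial face of the data cone that contains no other column [11]. Under (*B*1), 1-neighborliness is exactly condition (A3) of [1].

**Theorem 3 (Continuous densities).** Suppose that (*B*1) holds and $r\ge2$. Then $A$ identifies $\mathcal C_r$ if and only if it is $r$-neighborly.

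### E. The Number of Mixtures

A family of more than $M$ vectors in an $M$-dimensional space is in *general position* if any $M$ of them are linearly independent.

**Theorem 4 (Trade-off between smoothness and mixtures).** Let $K\ge2r+1$ and $M<K$, and consider matrices satisfying (*B*1).

(i) A matrix with columns in general position identifies $\mathcal V_r^m$ if and only if

$$M\ \ge\ \max(r+1,\ 2r-m). \tag{4}$$

(ii) If $K\ge(2r+1)2^{4r^2}$, then (4) is necessary for every matrix.

(iii) For $r\ge2$, some $M\times K$ matrix identifies $\mathcal C_r$ if and only if $M\ge2r+1$.

Table I lists the resulting numbers.

TABLE I. LEAST NUMBER OF MIXTURES THAT IDENTIFIES ARBITRARILY MANY SOURCES

| Order | $\mathcal C_r$ | $\mathcal V_r^0$ | $\mathcal V_r^1$ | $\mathcal V_r^2$ | $\mathcal V_r^m,\ m\ge3$ |
|---|---|---|---|---|---|
| $r=2$ | 5 | 4 | 3 | 3 | 3 |
| $r=3$ | 7 | 6 | 5 | 4 | 4 |
| $r=4$ | 9 | 8 | 7 | 6 | 5 |

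## III. ESTIMATION ALGORITHM

In this section $\Sigma=0$, $p\in\mathcal V_r^\infty$, $K\ge r+1$, and any $r+1$ columns of $A$ are independent. Only $r$ is known. The algorithm reads $K$ and $A$ from the Laplace transform of the data. It reads the density on each $r$-dimensional face from frequencies orthogonal to the image of that face.

### A. Tuning Quantities

Fix a window size $T>0$ and an integer $J\ge2$. Put $h=N^{-1/(2J)}$ and $\lambda=h^{-2}$, and write $\widehat{\mathrm E}$ for the sample mean. Choose the following once:

- Richardson extrapolation weights $\gamma_1,\dots,\gamma_J$ with $\sum_j\gamma_j=1$ and $\sum_j\gamma_jj^{-l}=0$ for $1\le l<J$.
- A kernel $\kappa\in C_c^\infty((0,1)^r)$ with integral one and vanishing moments of orders $1,\dots,J-1$.
- A cutoff $\chi\in C_c^\infty(\mathbb R)$ equal to one on $[0,T+r]$.
- A standard Gaussian vector $u\in\mathbb R^M$, independent of the data.

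### B. Steps of the Algorithm

(1) *Source number.* Let $\hat K$ be the integer nearest to

$$\log_2\Big[\widehat{\mathrm E}\,e^{-(\log N)\mathbf 1^Tx}\Big/\widehat{\mathrm E}\,e^{-2(\log N)\mathbf 1^Tx}\Big].$$

(2) *Mixing matrix.* For $\xi\in\{0,\dots,\hat K\}^M$ compute

$$\hat Q(\xi)=\sum_j\gamma_j(j\lambda)^{\hat K}\,\widehat{\mathrm E}\,e^{-j\lambda(\mathbf 1+i\xi)^Tx}.$$

Choose $\hat A$, with unit column sums, to minimize $\sum_\xi\big|\prod_k(1+i\hat a_k^T\xi)-\hat Q(0)/\hat Q(\xi)\big|^2$.

(3) *Face densities.* For each $F$ of size $r$, let $\hat A_F^+$ be the pseudoinverse and put $n=u-\hat A_F\hat A_F^+u$. For $y\in\mathbb R_+^F$ with $|y|\le T$, set

$$\hat p_F(y)=\operatorname{Re}\sum_j\gamma_j\prod_{l\notin F}(ij\lambda\,n^T\hat a_l)\ \widehat{\mathrm E}\Big[\chi(\mathbf 1^Tx)\,h^{-r}\kappa\Big(\frac{\hat A_F^+x-y}{h}\Big)e^{-ij\lambda n^Tx}\Big]. \tag{5}$$

(4) *Joint density.* Define $\hat p$ by (2), replacing $p(s_G)$ with $\hat p_F(s_G)$ for a fixed choice of $F\supseteq G$.

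(5) *Separation.* Let $\hat s(x)$ be the $\hat p$-weighted mean of the polytope $\{s\ge0:\hat As=x\}$.

If a step is undefined, the output is arbitrary.

### C. Accuracy

**Theorem 5 (Nearly parametric rate).** Under the assumptions of this section, let $J>4K+2$. Then $\hat K=K$ with probability tending to one and, after relabeling,

$$\|\hat A-A\|+\sup_{s\ge0,\ |s|\le T}|\hat p(s)-p(s)|=O_P\big(N^{-1/2+(2K+1)/J}\big).$$

If $A$ has rank $M$, the same rate holds for $\|\hat s(x)-\mathrm E[s\mid x]\|$ at each fixed $x$ in the interior of $A\mathbb R_+^K$ with $\mathbf 1^Tx\le T$.

The exponent approaches $1/2$ as $J$ grows. For the density it cannot exceed $1/2$ in the minimax sense, since the model contains the regular parametric family $\theta^Ke^{-\theta|s|}$.

## IV. EXAMPLES

### A. Four Sources in Three Mixtures

Let $r=2$ and

$$A=\frac13\begin{bmatrix}2&2&0&0\\0&1&2&1\\1&0&1&2\end{bmatrix}.$$

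The data cone has a quadrilateral cross-section, so (A3) holds. Its diagonals meet because $a_1+a_3=a_2+a_4$. They form a crossing of depth two. The Lipschitz densities proportional to

$$e^{-|s|}\big(1+\min(s_1,s_3,\tfrac12)\big)\qquad\text{and}\qquad e^{-|s|}\big(1+\min(s_2,s_4,\tfrac12)\big)$$

give the same law of $x$, by (8) below. No amount of data can tell which pair of sources interacts. One continuous derivative removes the ambiguity, since this matrix identifies $\mathcal V_2^1$.

### B. A Column Inside the Cone

Let $r=2$, $M=4$ and $A=[\,I\ \ \tfrac14\mathbf 1\,]$. Edge detection misses the fifth column, but Theorem 1 identifies it. The kernel is spanned by $(-1,-1,-1,-1,4)^T$, so there is no crossing and $A$ identifies $\mathcal V_2^0$. By Theorem 3 it does not identify $\mathcal C_2$.

### C. Truncated Gaussian Sources

A non-degenerate Gaussian conditioned on $\mathbb R_+^K$ belongs to $\mathcal V_2^\infty$. Three mixtures in general position therefore determine its mean parameter and its whole precision matrix, for every $K$ and under unknown Gaussian noise. Without the truncation this fails whenever $K>M$, because the mean can be shifted along $\ker A$. The information comes from the boundary of the orthant.

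## V. CONCLUSION AND DISCUSSION

We have determined which mixing matrices identify the joint law of non-negative sources with low-order interactions. The answer depends on regularity. With bounded variation it is governed by the depth of crossings, and with continuity alone it is governed by neighborliness. In both cases, a number of mixtures independent of the number of sources suffices.

The closest starting point is [1], whose condition concerns the mixing matrix. The present conditions concern the source law. Compared with [2]–[6], the sources may all be dependent, and compared with [5]–[7], the matrix is unknown. Other approaches to dependent components use a tree structure with invertible mixing [12], or data from several domains [13]. Neighborliness and the count $2r$ are familiar from the recovery of $r$-sparse vectors with a known matrix [11]. Here they arise for fully active sources, with $r$ measuring the order of interaction.

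Several tools are borrowed. The transform $\prod_k(a_k^Tz)^{-1}$, the operator $\prod_ka_k^T\nabla$ and the smoothness count in Lemma 3 belong to the theory of cone and box splines [14]. The lower bound in Theorem 4 uses the linear van Kampen–Flores theorem [15], whose short proof we include. Lemma 4 is in the spirit of Boman's non-injective weighted Radon transform [16], and its proof works in a Varopoulos tensor algebra [17].

The results have limits. Positivity at the boundary excludes, for example, log-normal sources. The criteria concern whole classes, so a particular density may be identifiable when they fail. We have not determined the criterion for $C^m$ densities without bounded variation when $0<m<r$. Theorem 5 is asymptotic and noise-free, its constants may grow rapidly with $K$ and $J$, and we have not tested the estimator numerically.

## APPENDIX

### A. Proof of Theorem 1

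For $\xi\in\mathbb R^M$ put $z=\mathbf 1+i\xi$ and $P_A(\xi)=\prod_k(1+ia_k^T\xi)$. For $\lambda>0$,

$$\mathrm E\,e^{-\lambda z^Tx}=e^{\lambda^2z^T\Sigma z/2}\,I(\lambda,\xi),\qquad I(\lambda,\xi)=\int_{\mathbb R_+^K}e^{-\lambda\sum_k(1+ia_k^T\xi)s_k}p(s)\,ds.$$

The region $|s|>1$ contributes at most $e^{-\lambda}$ in absolute value. On the rest, substitute $s=t/\lambda$ and use dominated convergence. This gives

$$\lambda^KI(\lambda,\xi)\to p(0)/P_A(\xi)\ne0\qquad(\lambda\to\infty). \tag{6}$$

Hence $2\lambda^{-2}\log|\mathrm E\,e^{-\lambda z^Tx}|$ tends to $\mathbf 1^T\Sigma\mathbf 1-\xi^T\Sigma\xi$. These limits determine $\Sigma$, and therefore $I$. Then (6) determines $K$, and the ratios $I(\lambda,0)/I(\lambda,\xi)$ determine $P_A$. The factors $1+ia_k^T\xi$ are irreducible polynomials with constant term one. Unique factorization gives the columns with their multiplicities. ∎

### B. Proof of Lemma 1

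If $F$ ranges over all index sets, (2) is Möbius inversion and holds for any function. When $|F|>r$, each summand in (*B*3) ignores some coordinate in $F$, so its terms in the inner sum cancel in pairs. This proves (2).

If $\log p$ is the cumulative function of $\nu$, then $s\mapsto\log p(s_G)$ is the cumulative function of the restriction of $\nu$ to $\mathbb R_+^G$. Cumulative functions determine measures. So (2) expresses $\nu$ as a combination of measures on $\mathbb S_r$. ∎

### C. Proof of Lemma 2

Let $\Phi$ be the cumulative function. Fix the coordinates outside $S$ at a value $t$. On $(0,\infty)^S$, the measure $\nu_t(E)=\nu(E\times[0,t])$ equals the distributional derivative $\prod_{l\in S}\partial_l\Phi(\cdot,t)$. Fix $j\in S$. Since $|S|-1\le m$, we have $\nu_t=\partial_jg$ for a continuous function $g$.

Take $\varphi\in C_c^\infty((0,\infty)^S)$ and $\theta\in C_c^\infty(\mathbb R)$ with $\theta(0)=1$. Writing $v=(b^Ty-c)/\delta$,

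$$\int\varphi\,\theta(v)\,d\nu_t=-\int g\,\partial_j\varphi\,\theta(v)\,dy-\frac{b_j}{\delta}\int g\,\varphi\,\theta'(v)\,dy.$$

Let $\delta\to0$. The first term on the right tends to zero. By continuity of $g\varphi$, the second tends to a constant times $\int\theta'=0$. The left side tends to the integral of $\varphi$ against the restriction of $\nu_t$ to $\{b^Ty=c\}$. Since $\varphi$ and $t$ are arbitrary, the restriction of $\nu$ to the set in the lemma is the zero measure. ∎

### D. Proof of Lemma 3

It suffices to treat finite $m$, which we do by induction. For $m=0$ each $\ell_j$ is non-zero. Its level sets are null, so $Z$ is continuous by dominated convergence.

Let $m\ge1$. The hyperplanes $\ell_j(v)=c_j(t)$ are pairwise non-parallel. By the divergence theorem, a first distributional derivative of $Z$ is the integral with $\beta$ replaced by its derivative, plus constant multiples of the facet integrals

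$$\int_{\ker\ell_j}\beta\big(t,v+c_j(t)e_j\big)\prod_{l\ne j}1\{\ell_l(v)\le c_l(t)-c_j(t)\ell_l(e_j)\}\,dv,$$

where $e_j\in U$ satisfies $\ell_j(e_j)=1$. Any $m$ or fewer of the forms $\ell_l$, $l\ne j$, remain independent on $\ker\ell_j$. By induction, all these terms are $C^{m-1}$. Hence $Z$ is $C^m$. ∎

### E. Proof of Theorem 2

*Step 1: Linear algebra.* For a crossing $F,G$, let

$$U=\{(y,z)\in\mathbb R^F\times\mathbb R^G:\ Ay=Az\}.$$

A form $b^Ty$ vanishes on $U$ exactly when $(b,0)$ is in the row space of $[A_F,\,-A_G]$. This means that $b=A_F^T\xi$ for some $\xi$ with $A_G^T\xi=0$. Hence the depth is the least size of a linearly dependent subfamily of $\{y_j\}_{j\in F}$, or of $\{z_j\}_{j\in G}$, regarded as forms on $U$. No single coordinate vanishes on $U$, so a finite depth lies between $2$ and $r$.

Suppose that a non-zero $w\in\ker A$ has support $S$ with $|S|\le r+1$. Its entries sum to zero by (*B*1), so there are $i,j$ with $w_i>0>w_j$. Take $y\in\mathbb R^S$ with $y_i=0$, $y_j=-w_j$, and all other entries large. Then $y$ and $y+w$ exhibit a crossing of $S\setminus\{i\}$ and $S\setminus\{j\}$. These two sets span the same subspace, so the depth is infinite.

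Conversely, in a crossing of infinite depth, some column that belongs to only one set lies in the span of the other. Thus infinite depth occurs exactly when some $r+1$ or fewer columns are dependent. Statements (i) and (ii) follow from these facts and the general criterion.

*Step 2: Products of cumulative functions.* For locally finite signed measures $\alpha,\beta$ on $\mathbb R_+^K$, let $\alpha\vee\beta$ be the image of $\alpha\otimes\beta$ under the coordinatewise maximum $(y,z)\mapsto y\vee z$. Its cumulative function is the product of those of $\alpha$ and $\beta$. On every box $[0,T]^K$, the total variation norm satisfies $\|\alpha\vee\beta\|\le\|\alpha\|\,\|\beta\|$. We write $\alpha^{\vee n}$ for powers, with $\alpha^{\vee0}=\delta_0$.

*Step 3: Sufficiency.* Assume the depth condition, and let $p,q\in\mathcal V_r^m$ give the same law of $As$. Let $\nu,\nu'$ have cumulative functions $\log p,\log q$, and put $\eta=\nu-\nu'$. We must show that $\eta=0$.

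First, *$\eta$ is concentrated on a set on which $A$ is injective*. By Lemma 1 it is concentrated on $\mathbb S_r$. By Step 1, $A$ is injective on each $\mathbb R^F$ with $|F|\le r$. For each crossing, after possibly exchanging $F$ and $G$, there is a non-zero $b\in\mathbb R^F$ with at most $m+1$ non-zero entries such that $b^Ty=0$ on $U$. Delete from $\mathbb S_r$ the vectors with support $F$ that satisfy $b^Ty=0$. By Lemma 2, the deleted set is $|\eta|$-null. After these finitely many deletions, no two remaining vectors have the same image. Images of Borel subsets are Borel, since $A$ is linear and injective on each face. Consequently,

$$\|A_\#(g\eta)\|=\|g\eta\|\quad\text{for every bounded Borel }g\text{ of bounded support}. \tag{7}$$

Next define

$$\omega=\sum_{n\ge1}\frac1{n!}\sum_{j=0}^{n-1}\nu^{\vee j}\vee\nu'^{\vee(n-1-j)}.$$

The series converges in total variation on every box. The cumulative function of $\omega$ is $W=\int_0^1p^\theta q^{1-\theta}d\theta$, which is continuous and positive. Since $p-q=(\log p-\log q)W$, the measure $\pi=\eta\vee\omega$ has cumulative function $p-q$.

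Let $D=\prod_k(-a_k^T\nabla)$ and $f\in C_c^\infty(\mathbb R^M)$. By (*B*1), $f(As)$ has compact support in the orthant. Integrating once in each coordinate gives $f(Az)=\int_{s\ge z}(Df)(As)\,ds$. By Fubini's theorem,

$$\int f(Az)\,\pi(dz)=\int(Df)(As)\,\big(p(s)-q(s)\big)\,ds=0.$$

Thus $A_\#\pi=0$.

Suppose that $\eta\ne0$, and let $h_0$ be the minimum of $|y|$ on the support of $|\eta|$. For $0<\delta<1$, let $\eta_\delta$ and $\pi_\delta$ be the restrictions of $\eta$ and $\pi$ to $\{|s|\le h_0+\delta\}$. Then $\eta_\delta\ne0$. Since $|s|$ is a function of $As$, we also have $A_\#\pi_\delta=0$.

Split the pairs $(y,z)$ that contribute to $\pi_\delta$ into two groups. Those with $z\le y$ contribute exactly $W\eta_\delta$. For $|\eta|\otimes|\omega|$-almost every other contributing pair, $h_0\le|y|\le|y\vee z|\le h_0+\delta$. Such a pair has $y_k<z_k\le y_k+\delta$ for some $k$. Therefore

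$$\|\pi_\delta-W\eta_\delta\|\le K\,\tau(\delta)\,\|\eta_\delta\|,$$

where

$$\tau(\delta)=\max_k\ \sup_{c\ge0}\ |\omega|\big(\{z\in[0,h_0+1]^K:\ c<z_k\le c+\delta\}\big).$$

Because $W$ is continuous, Lemma 2 with $m=0$ shows that the marginals of $|\omega|$ on this box have no atoms in $(0,h_0+1]$. Their distribution functions are therefore uniformly continuous on $[0,h_0+1]$, and $\tau(\delta)\to0$.

Let $W_0>0$ be the minimum of $W$ on the box. By (7),

$$W_0\|\eta_\delta\|\le\|A_\#(W\eta_\delta)\|=\|A_\#(W\eta_\delta-\pi_\delta)\|\le K\tau(\delta)\|\eta_\delta\|.$$

This is false for small $\delta$. Hence $\eta=0$ and $p=q$.

*Step 4: Necessity.* Suppose that a crossing $F,G$ violates the condition. By Step 1, any $m+1$ or fewer of the forms $y_j$ are independent on $U$, and the same holds for the forms $z_j$.

Choose a smooth non-negative function on $U$ with integral $1/2$, compactly supported where all coordinates of $y$ and $z$ are positive. Let $\zeta_F,\zeta_G$ be the images of the resulting measure under $(y,z)\mapsto y$ and $(y,z)\mapsto z$. Then $A_\#\zeta_F=A_\#\zeta_G$.

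The cumulative functions $Z_F,Z_G$ of these measures are $C^m$ by Lemma 3, and each depends on at most $r$ coordinates. Moreover, $\log(1+Z_F)$ is the cumulative function of the convergent series $\sum_{n\ge1}(-1)^{n-1}\zeta_F^{\vee n}/n$, and likewise for $G$. So the densities proportional to $e^{-|s|}(1+Z_F)$ and $e^{-|s|}(1+Z_G)$ belong to $\mathcal V_r^m$.

For bounded Borel $f$, substituting $s=y+t$ gives

$$\int f(As)e^{-|s|}Z_F(s)\,ds=\int\!\!\int_{t\ge0}f(Ay+At)\,e^{-\mathbf 1^TAy-|t|}\,dt\,\zeta_F(dy). \tag{8}$$

The right side depends only on $A_\#\zeta_F$. The two densities therefore have the same normalizing constant and give the same law of $As$.

Finally, they are distinct. By symmetry we may assume that some $j\in F\setminus G$ exists. Then $Z_F$ vanishes on $\{s_j=0\}$, whereas $Z_G$ does not vanish identically there. ∎

### F. Proof of Lemma 4

We construct $\psi$ with support in $[0,\frac12]$ and prove (3) for $y\in[0,1]^d$. Setting $L_j(y_j,t)=L_j(1,t)$ for $y_j>1$ then gives the general case.

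*A norm.* For a function $R$ on $[0,1]^d$, let $\|R\|_*$ be the infimum of $\sum_\alpha\rho_\alpha$ over all representations

$$R(y)=\sum_\alpha\rho_\alpha\prod_{j=1}^df_{\alpha j}(y_j),$$

with $\rho_\alpha>0$ and continuous real functions $|f_{\alpha j}|\le1$. This norm dominates the supremum norm. It does not increase when $R$ is multiplied by one such product.

For real $g\in L^2[0,1]$ put $\Lambda g(y)=\int_0^{\min_jy_j}g(t)\,dt$. We claim that

$$g_\lambda\to g\text{ weakly in }L^2\quad\Longrightarrow\quad\|\Lambda g_\lambda-\Lambda g\|_*\to0. \tag{9}$$

Let $H$ be the 2-periodic function equal to one on $(0,1)$ and zero on $(-1,0)$. Its Fourier coefficients satisfy $|c_n|=O(1/(1+|n|))$. We have $\Lambda g(y)=\int_0^1g(t)\prod_jH(y_j-t)\,dt$. With $\hat g(l)=\int_0^1g(t)e^{-i\pi lt}dt$, this gives

$$\Lambda g(y)=\sum_{n\in\mathbb Z^d}c_{n_1}\cdots c_{n_d}\,\hat g(n_1+\dots+n_d)\,e^{i\pi n^Ty}.$$

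To justify the expansion, let $b$ be the $d$-fold convolution of $(|c_n|)$. Since $(c_n)\in\ell^q$ for $q=2d/(2d-1)$, Young's inequality gives $b\in\ell^2$. The absolute values of the coefficients above thus sum to $\sum_l|\hat g(l)|b_l<\infty$. The identity follows by replacing $H$ with its Fejér means and passing to the limit.

Expanding the exponentials into sines and cosines yields $\|\Lambda g\|_*\le2^d\sum_l|\hat g(l)|b_l$. The Fourier coefficients of a weakly null sequence are bounded in $\ell^2$ and tend to zero individually. Since $b\in\ell^2$, (9) follows.

*The construction.* For $n\ge1$ put

$$J_n=[4^{-n},\,2\cdot4^{-n}],\qquad\epsilon_n=2^{-n},\qquad\varrho_n=\epsilon_n(\epsilon_n/2)^d|J_n|.$$

Set $\psi=0$ and $L_j=1$ wherever they are not defined below. We define them on $J_1,J_2,\dots$ in turn, with $|\psi|\le\epsilon_n$ and $|L_j-1|\le\epsilon_n$ for $t\in J_n$. Let $R_n(y)$ be the contribution of $J_1\cup\dots\cup J_n$ to the integral in (3). We arrange that $\|R_n\|_*<\varrho_{n+1}$.

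On $J_1$, keep $L_j=1$ and let $\psi$ be a sine wave of amplitude $\epsilon_1$ that vanishes at both endpoints. By (9), a sufficiently high frequency gives $\|R_1\|_*<\varrho_2$.

Let $n\ge2$ and suppose that $\|R_{n-1}\|_*<\varrho_n$. The function $R_{n-1}$ vanishes when $\min_jy_j\le4^{-(n-1)}$. We may therefore multiply each factor in a representation of it by a continuous cutoff that is zero on $[0,2\cdot4^{-n}]$ and one on $[4^{-(n-1)},1]$. Truncating the series gives a finite sum with

$$\Big\|R_{n-1}-\sum_\alpha\rho_\alpha\prod_jf_{\alpha j}\Big\|_*<\frac{\varrho_{n+1}}2,\qquad\sum_\alpha\rho_\alpha<\varrho_n,\qquad f_{\alpha j}=0\text{ on }[0,2\cdot4^{-n}].$$

Choose disjoint intervals $I_\alpha\subset J_n$ of lengths $\rho_\alpha|J_n|/\varrho_n$. Let $v\in[0,1]$ be the affine coordinate of $t\in I_\alpha$, and let $\lambda$ be a large integer. On $I_\alpha$ define

$$\theta_j(t)=\sin(2\pi4^j\lambda v),\qquad L_j(y_j,t)=1+\epsilon_nf_{\alpha j}(y_j)\theta_j(t),\qquad\psi=-\epsilon_n\prod_j\theta_j.$$

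The contribution of $I_\alpha$ to (3) is

$$-\epsilon_n\sum_{S\subseteq\{1,\dots,d\}}\epsilon_n^{|S|}\prod_{j\in S}f_{\alpha j}(y_j)\ \Lambda\Big(1_{I_\alpha}\prod_{j\in S}\theta_j^2\prod_{j\notin S}\theta_j\Big)(y).$$

The product inside $\Lambda$ has frequencies $\lambda\sum_je_j4^j$, where $e_j\in\{0,\pm2\}$ for $j\in S$ and $e_j=\pm1$ otherwise. Such a sum is zero only if every $e_j$ is zero. As $\lambda\to\infty$, the product therefore tends weakly to $2^{-d}$ if $S=\{1,\dots,d\}$, and to zero otherwise.

Also, $\Lambda1_{I_\alpha}=|I_\alpha|$ wherever $\prod_jf_{\alpha j}\ne0$. By (9), the contribution converges in $\|\cdot\|_*$ to

$$-\epsilon_n(\epsilon_n/2)^d|I_\alpha|\prod_jf_{\alpha j}=-\rho_\alpha\prod_jf_{\alpha j}.$$

For large $\lambda$ we obtain $\|R_n\|_*<\varrho_{n+1}$, which completes the induction.

The functions $\theta_j$ vanish at the endpoints of their intervals, and $\epsilon_n\to0$. So $\psi$ and the $L_j$ are continuous, including at $t=0$. The integral in (3) equals $\lim_nR_n(y)=0$. ∎

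### G. Proof of Theorem 3

*Sufficiency.* Let $A$ be $r$-neighborly and $y\in\mathbb S_r$. If $s\ge0$ and $As=Ay$, then $y-s$ is a kernel vector with at most $r$ positive entries, so $s=y$.

By (*B*1), the sets $E_\delta=\{s\ge0:\|As-Ay\|\le\delta\}$ are compact. They have positive volume and shrink to $\{y\}$ as $\delta\to0$. By continuity,

$$p(y)=\lim_{\delta\to0}\frac{\Pr(\|As-Ay\|\le\delta)}{\operatorname{vol}(E_\delta)}.$$

So the law of $As$ determines $p$ on $\mathbb S_r$, and Lemma 1 determines it everywhere.

*Necessity.* Let $w\ne0$ be a kernel vector with positive entries on $F$, where $|F|\le r$, and negative entries on $G$. Both sets are non-empty by (*B*1). Put $\sigma_k=s_k/|w_k|$ for $k\in F\cup G$, and fix $i\in F$. Take the functions of Lemma 4 with $d=|G|$, and let $\phi(t)=\min(1,\max(t,0))$. Define

$$p(s)=c\,e^{-|s|}\prod_{j\in G}L_j(\sigma_j+\sigma_i,\ \sigma_i),\qquad q(s)=p(s)\Big(1+\psi(\sigma_i)\prod_{l\in F\setminus\{i\}}\phi(\sigma_l-\sigma_i)\Big),$$

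where $c$ normalizes $p$. These functions are distinct, continuous and positive. Both satisfy (*B*3), since $r\ge2$ and $|F|\le r$.

Consider a line parallel to $w$ that meets the orthant, parametrized by $t=\sigma_i$. Along it, the quantities $|s|$, $y_j=\sigma_j+\sigma_i$ for $j\in G$, and $\sigma_l-\sigma_i$ for $l\in F\setminus\{i\}$ are constant. If one of these last differences is non-positive, then $q=p$ on the line. Otherwise the line lies in the orthant exactly for $0\le t\le\min_jy_j$, and (3) shows that $q-p$ integrates to zero along it.

Since $As$ is constant on each such line, Fubini's theorem gives $\int f(As)(q-p)\,ds=0$ for all bounded Borel $f$. Thus $q$ is a density in $\mathcal C_r$, and it gives the same law of $As$ as $p$. ∎

### H. Proof of Theorem 4

(i) If $M\le r$, some $r+1$ columns are dependent, and Step 1 of Appendix E gives a crossing of infinite depth. This applies to every matrix.

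Let $M\ge r+1$, with the columns in general position. A crossing yields a non-zero kernel vector supported in $F\cup G$, so $|F\cup G|\ge M+1$. A hyperplane contains at most $M-1$ columns, and we can choose one through $M-1$ columns of $F\cup G$ that include all of $G$. Hence

$$\operatorname{depth}(F,G)=|F\cup G|-M+1\le2r-M+1. \tag{10}$$

By Theorem 2, condition (4) is sufficient.

Now suppose that $r+1\le M<2r-m$, and keep only $2r+1$ columns. Their kernel has dimension at least two. Take the unit circle in a plane contained in it. The points of this circle with more than $r$ positive entries form an open set, and so do those with more than $r$ negative entries. These two sets are disjoint and are exchanged by $w\mapsto-w$. Since the circle is connected, they cannot cover it.

So some non-zero kernel vector $w$ has at most $r$ entries of each sign. Enlarge its positive and negative supports to disjoint sets $F,G$ of size $r$. The support of $w$ contains at least $M+1$ columns, which span $\mathbb R^M$. We can therefore give the added coordinates small values of the required signs, and restore $Aw=0$ by a small change on the original support.

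Thus $F,G$ is a crossing. By (10), its depth is $2r-M+1\ge m+2$, and $A$ does not identify $\mathcal V_r^m$.

(ii) Put $n=2r+1$. We claim that, for $M<n$, any $n2^{n(M-1)}$ non-zero vectors in $\mathbb R^M$ include $n$ vectors in general position within their own span.

We use induction on $M$, the case $M=1$ being clear. We may assume that the vectors span $\mathbb R^M$. Extend a basis to a maximal subfamily in which any $M$ members are independent. If it has at least $n$ members, we are done. Otherwise, every vector lies in one of fewer than $2^n$ hyperplanes spanned by $M-1$ members. One of these hyperplanes contains at least $n2^{n(M-2)}$ vectors, and the induction hypothesis applies.

Suppose that $A$ identifies $\mathcal V_r^m$ and $r+1\le M<2r-m$. Since $n(M-1)\le4r^2$, the claim gives $2r+1$ columns in general position in a space of dimension $M'\le M$. Any $r+1$ columns are independent, so $M'\ge r+1$. The argument of part (i), applied in this space, gives a crossing of depth $2r-M'+1\ge m+2$. Depth depends only on the columns of the crossing, so this contradicts Theorem 2.

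(iii) If $M\le2r$, then any $2r+1$ columns support a non-zero kernel vector. This vector or its negative has at most $r$ positive entries, so $A$ is not $r$-neighborly.

If $M\ge2r+1$, take $a_k$ proportional to $(1,t_k,\dots,t_k^{M-1})^T$ for distinct $t_k>0$. Suppose that a non-zero kernel vector $w$ has positive support $F$ with $|F|\le r$. The coefficients of $\prod_{j\in F}(t-t_j)^2$ define a vector $\xi$ with $\xi^Ta_k=0$ on $F$ and $\xi^Ta_k>0$ elsewhere. Since $w$ has a negative entry, $\xi^TAw<0$, which is impossible. So this matrix is $r$-neighborly. Both directions now follow from Theorem 3. ∎

### I. Proof of Theorem 5

We condition on $u$. Constants may depend on the model, $u$, $T$, $J$, $\kappa$ and $\chi$, but not on $N$.

*An expansion.* Let $g$ be smooth on $\mathbb R_+^d$ and vanish outside a fixed ball. Let $b_1,\dots,b_d$ be non-zero complex numbers with non-negative real parts. Then, for $\lambda\ge1$,

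$$\sum_{j=1}^J\gamma_j\prod_l(j\lambda b_l)\int_{\mathbb R_+^d}g(s)e^{-j\lambda b^Ts}ds=g(0)+O\big(\lambda^{-J}\|g\|_{C^{J+d}}\big). \tag{11}$$

To prove this, let $I_lg=\lambda b_l\int_0^\infty g\,e^{-\lambda b_ls_l}ds_l$. Integration by parts gives

$$I_lg=g|_{s_l=0}+\int_0^\infty\partial_lg\,e^{-\lambda b_ls_l}ds_l=g|_{s_l=0}+(\lambda b_l)^{-1}I_l\partial_lg.$$

The first equality bounds $I_l$ uniformly in $\lambda$, at the cost of one derivative. Apply the second equality repeatedly to $I_1\cdots I_dg$, stopping in each term when no integral remains or when the factor $\lambda^{-J}$ appears. The result is

$$g(0)+\sum_{l=1}^{J-1}q_l\lambda^{-l}+O(\lambda^{-J}\|g\|_{C^{J+d}}),$$

with $q_l$ independent of $\lambda$. Replacing $\lambda$ by $j\lambda$ and summing with the weights $\gamma_j$ removes the middle terms.

*Source number.* By (6), the two expectations in step (1) are of order $(\log N)^{-K}$, and their ratio tends to $2^K$. Their sampling errors are $O_P(N^{-1/2})$. So $\hat K=K$ with probability tending to one, and we may analyze the remaining steps with $K$ in place of $\hat K$.

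*Mixing matrix.* Multiplying $p$ by $\chi(|s|)$ changes the expectation of $\hat Q(\xi)$ by $O(\lambda^Ke^{-\lambda T})$. By (11), this expectation is $p(0)/P_A(\xi)+O(\lambda^{-J})$. The exponentials have modulus at most one, so the sampling error is $O_P(\lambda^KN^{-1/2})=O_P(h^{J-2K})$. By the least-squares property, $P_{\hat A}-P_A=O_P(h^{J-2K})$ on the grid. The grid values determine polynomials of degree at most $K$.

The map $B\mapsto P_B$ is injective up to column permutation. It is also proper, because the coefficients of $P_B$ along the $j$th axis give the elementary symmetric functions of the $j$th row of $B$.

Its differential at $A$ is injective as well. Indeed, suppose that

$$\sum_k(\dot a_k^T\xi)\prod_{l\ne k}(1+ia_l^T\xi)\equiv0.$$

The columns are distinct, so $1+ia_k^T\xi$ divides the linear form $\dot a_k^T\xi$. This form has no constant term, which forces $\dot a_k=0$.

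Properness and injectivity give consistency of $\hat A$ up to relabeling. Injectivity of the differential then gives $\|\hat A-A\|=O_P(h^{J-2K})$.

*Face densities.* First evaluate (5) with $A$ in place of $\hat A$. Then $n^Ta_l=0$ for $l\in F$. For $l\notin F$, the column $a_l$ is outside the span of $A_F$, so $n^Ta_l\ne0$ for almost every $u$. The expectation of (5) is the real part of the left side of (11), with $d=K-r$, $b_l=in^Ta_l$ and

$$g(s_{F^c})=\int_{\mathbb R_+^F}\chi(|s|)\,h^{-r}\kappa\Big(\frac{A_F^+As-y}{h}\Big)p(s)\,ds_F.$$

Here $\|g\|_{C^{J+d}}=O(h^{-J-K})$. Since $A_F^+A_F=I$, the moment conditions on $\kappa$ give $g(0)=p(y)+O(h^J)$. The kernel is one-sided, so this also holds at the boundary of the face. The bias is therefore $O(h^{J-K})$, uniformly in $y$.

The cutoff confines the contributing observations to a bounded set. Each observation's term in (5) is $O(h^{-2K})$. Its first derivatives in $y$, and in the matrix near $A$, are $O(h^{-2K-2})$.

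Hoeffding's inequality on a grid with polynomially many points in $N$ now bounds the sampling error by $O_P(h^{J-2K}\sqrt{\log N})$, uniformly in $y$. Replacing $A$ with $\hat A$ adds $O_P(h^{J-4K-2})$. This last bound follows from the derivative bound alone and needs no independence.

The total error is $O_P(h^{J-4K-2})=O_P(N^{-1/2+(2K+1)/J})$. Since $p$ is bounded above and away from zero on $\{|s|\le T\}$, formula (2) transfers this rate to $\hat p$.

*Separation.* The conditional law of $s$ given $As=x$ has density proportional to $p$ on the polytope $\{s\ge0:As=x\}$. If $K=M$, this polytope is the point $A^{-1}x$ and the claim is immediate.

Let $K>M$. An interior point $x$ has a strictly positive preimage. For $B$ near $A$, choose smoothly a positive solution $s^0(B)$ of $Bs=x$ and a matrix $H(B)$ whose columns form a basis of $\ker B$. The fiber is parametrized by $\{t:s^0(B)+H(B)t\ge0\}$.

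For $B=A$ this polytope is bounded and contains the origin in its interior. For nearby $B$, it lies between the dilates of that polytope by factors $1\pm O(\|B-A\|)$. Every point of the fiber of $\hat A$ has $|s|=\mathbf 1^Tx\le T$. So the numerator and the positive denominator of the weighted mean each change by $O(\|\hat A-A\|+\sup_{|s|\le T}|\hat p-p|)$. ∎

## REFERENCES

[1] Y. Zhu, N. Wang, D. J. Miller, and Y. Wang, "Convex analysis of mixtures for separating non-negative well-grounded sources," arXiv:1406.7349, 2014.

[2] A. M. Kagan, Yu. V. Linnik, and C. R. Rao, *Characterization Problems in Mathematical Statistics*. Wiley, 1973.

[3] J. Eriksson and V. Koivunen, "Identifiability, separability, and uniqueness of linear ICA models," *IEEE Signal Process. Lett.*, vol. 11, 2004.

[4] K. Wang and A. Seigal, "Identifiability of overcomplete independent component analysis," arXiv:2401.14709, 2024.

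[5] G. J. Székely and C. R. Rao, "Identifiability of distributions of independent random variables by linear combinations and moments," *Sankhyā A*, vol. 62, 2000.

[6] A. Chen, J. Cao, and T. Bu, "Network tomography: identifiability and Fourier domain estimation," arXiv:0712.3618, 2007.

[7] D. Ben-Moshe, "Identification of joint distributions in dependent factor models," *Econometric Theory*, vol. 34, 2018.

[8] D. Donoho and V. Stodden, "When does non-negative matrix factorization give a correct decomposition into parts?" in *Proc. NIPS*, 2003.

[9] S. Arora, R. Ge, R. Kannan, and A. Moitra, "Computing a nonnegative matrix factorization – provably," in *Proc. STOC*, 2012.

[10] G. R. Grimmett, "A theorem about random fields," *Bull. London Math. Soc.*, vol. 5, 1973.

[11] D. L. Donoho and J. Tanner, "Sparse nonnegative solution of underdetermined linear equations by linear programming," *Proc. Natl. Acad. Sci. USA*, vol. 102, 2005.

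[12] F. R. Bach and M. I. Jordan, "Beyond independent components: trees and clusters," *J. Mach. Learn. Res.*, vol. 4, 2003.

[13] D. Xu, L. Parkkonen, S. Magliacane, and A. Hyvärinen, "Identifying dependent components from multi-domain linear mixtures," arXiv:2610.28330, 2026.

[14] C. de Boor, K. Höllig, and S. Riemenschneider, *Box Splines*. Springer, 1993.

[15] J. Matoušek, *Using the Borsuk–Ulam Theorem*. Springer, 2003.

[16] J. Boman, "An example of non-uniqueness for a generalized Radon transform," *J. Anal. Math.*, vol. 61, 1993.

[17] N. Th. Varopoulos, "Tensor algebras and harmonic analysis," *Acta Math.*, vol. 119, 1967.
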